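\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\PoU}{\mathrm{PoU}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lq}{\underline{q}}
\newcommand{\lr}{\underline{r}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bf Sharp Thresholds for the Price of Uncertainty in Dynamic Potential LQ Games with Sequentially Revealed Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

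\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon linear-quadratic (LQ) feedback potential games whose cost matrices are revealed with a preview of $W$ stages. Chen, Molloy and Shames bounded the price of uncertainty (PoU) of a predict-and-track policy by terms that decay exponentially in $W$, plus a residual that does not. We determine when the residual is needed, for stabilisable dynamics and uniformly bounded weights with uniformly positive definite state and potential control weights. Let $\kappa$ bound the ratio of the players' average control weight to the potential's control weight, and let $\rho_u$ be the largest modulus of an uncontrollable mode. If $\kappa\le 2$, there is no residual: the PoU decays exponentially in $W$, uniformly in the horizon. If $\kappa\le\kappa^\star:=2/(1-\sqrt{1-\rho_u^2})$, the PoU is bounded uniformly in the horizon. Both thresholds are sharp in the worst case over games. Above $2$, no finite preview lets an online policy follow the equilibrium in all games. Above $\kappa^\star$, the magnitude of the PoU can grow exponentially with the horizon, so the earlier bound is not horizon-invariant under its stated assumptions. For $\kappa\le2$ we also show that the rate in our bound cannot be lowered in general, and that a receding-horizon policy with a long enough preview is an approximate feedback Nash equilibrium.
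\end{abstract}

\section{INTRODUCTION}

Dynamic games describe agents who steer a common state while pursuing separate objectives \cite{BO}. In a \emph{feedback potential LQ game}, the feedback Nash equilibrium also solves a single optimal control problem \cite{PMR}. Computing that equilibrium requires the costs of every future stage. Users of a shared battery, for instance, can forecast their costs only a few stages ahead.

Chen, Molloy and Shames \cite{CMS} modelled this situation for two players with a preview of $W$ stages. Their policy predicts an equilibrium trajectory and tracks it, an approach developed for control problems and games in \cite{CMSS,Chen}. They measure it by the \emph{price of uncertainty} (PoU), the players' average cost minus its value at the equilibrium in hindsight. Their main theorem \cite[Theorem 1]{CMS} has the form
\begin{equation}\label{eq:old}
-C_1'\gamma^{2W}-C_2'\gamma^{W}-C_3'\varepsilon_K<\PoU_T<C_1\gamma^{2W}+C_2\gamma^{W}+C_3\varepsilon_K ,
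\end{equation}
where $\gamma\in(0,1)$ and the residual $\varepsilon_K$ increases with the difference between the players' control weights. Thus \eqref{eq:old} does not say whether a long preview recovers the equilibrium cost.

With one player it does \cite{ZLL,CMSS}, because the Riccati map is a contraction in an invariant metric \cite{Bougerol,LL,KTR}. The coupled recursion of a game need not forget its terminal cost. This was shown for scalar differential games in \cite{WSE}, and studied in discrete time in \cite{SHK}. Huang, Yang, Mu and Mei \cite{HYMM} prove geometric convergence of the recursion, and of receding-horizon costs, for time-invariant games. Their games need not be potential, but their explicit conditions require $\|A\|<1$ and small input matrices. We keep the potential structure, and allow unstable dynamics, large inputs and time-varying costs.

Our analysis rests on a factorisation of the averaged Riccati map of the game (Lemma \ref{lem:factor}). When the ratio $\kappa$ defined in \eqref{eq:kappa} is at most $2$, it builds that map from operations that are nonexpansive in Thompson's metric \cite{Thompson,LL}. Under Assumptions \ref{as:pot}--\ref{as:stab} below, and for any number of players, our contributions are:
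\begin{enumerate}
\item A PoU bound for the predict-and-track policy that is independent of the horizon when $\kappa\le\kappa^\star$, and has no residual when $\kappa\le2$ (Theorem \ref{thm:main}).
\item Two-player games showing that neither threshold can be raised (Theorem \ref{thm:sharp}). They satisfy all assumptions of \cite{CMS}, so \eqref{eq:old} needs a further hypothesis if its constants are to be independent of the horizon.
\item Two-player games showing that the rate in our bound cannot be lowered in general (Theorem \ref{thm:rate}).
\item For $\kappa\le2$ and large $W$, an online policy that is an $O(\gamma^{2W})$-Nash equilibrium of every subgame (Theorem \ref{thm:nash}). A link between the PoU and approximate equilibria was left as future work in \cite{CMS}.
\end{enumerate}

Section \ref{sec:form} sets up the game. Section \ref{sec:main} gives the policy and the theorems. Section \ref{sec:ex} works through two examples, and Section \ref{sec:conc} concludes. The theorems are proved in the Appendix.

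\paragraph*{Notation}
We write $\mathbb N_k=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean or spectral norm, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order. The $(i,j)$ block of $H$ is $[H]_{ij}$, and $\col_i(H_i)$ stacks the matrices $H_i$ vertically.

\section{PROBLEM FORMULATION}\label{sec:form}

\subsection{LQ Dynamic Feedback Game with Sequentially Revealed Costs}

There are $N$ players. The state $x_t\in\mathbb R^n$ obeys
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+\B\bu_t,\qquad x_1=\bar x_1,\qquad \B=[B^1,\dots,B^N],\qquad \bu_t=\col_i(u_t^i),
\end{equation}
and player $i$ minimises
\[
J_i=\sum_{t=1}^{T-1}\big(x_{t+1}^\T Q^i_{t+1}x_{t+1}+\bu_t^\T R^i_t\bu_t\big).
\]
The weights are symmetric. We set $Q_1^i:=Q_2^i$ for convenience; this weight is never charged. A profile of state-feedback laws is a \emph{feedback Nash equilibrium} if no player can lower its remaining cost, from any time and state, by changing only its own laws.

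At time $t$ the players know the system, the horizon $T$, the state $x_t$, and
\[
\mathcal H_t=\big(\bar x_1,\ (Q^i_{\tau+1},R^i_\tau)_{i\in\mathbb N_N,\ \tau\le\min\{t+W,T-1\}}\big).
\]
An \emph{online policy} is a sequence of maps $\bu_t=\Pi_t(x_t,\mathcal H_t)$. Our assumptions will make the equilibrium unique. We denote its trajectory by $(x_t^*,\bu_t^*)$ and its average cost by $J^*$.

\begin{definition}[Price of Uncertainty \cite{CMS}]
The PoU of an online policy is $\PoU_T:=\frac1N\sum_{i=1}^NJ_i-J^*$, where the $J_i$ are evaluated under that policy.
\end{definition}

\subsection{Technical Assumptions and Preliminary Results}

The coupled Riccati recursion starts from $P_T^i=Q_T^i$ and reads
\begin{align}
[\Theta_t]_{ij}&=[R_t^i]_{ij}+B^{i\T}P^i_{t+1}B^j,\qquad K_t=-\Theta_t^{-1}\col_i(B^{i\T}P^i_{t+1})A,\label{eq:K}\\
P_t^i&=Q_t^i+K_t^\T R_t^iK_t+(A+\B K_t)^\T P^i_{t+1}(A+\B K_t).\label{eq:P}
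\end{align}
Define $R_t^p$ by $[R_t^p]_{ij}:=[R_t^i]_{ij}$, and introduce the averages
\[
Q_t:=\frac1N\sum_iQ_t^i,\qquad S_t:=\frac1N\sum_iR_t^i,\qquad P_t:=\frac1N\sum_iP_t^i .
\]
The first assumption is the potential condition of \cite{PMR}, in the form in which \cite{CMS} uses it.

\begin{assumption}\label{as:pot}
For $t\in\mathbb N_{T-1}$, the matrix $\Theta_t$ is symmetric positive definite, and $\B^\T P^i_{t+1}$ does not depend on $i$.
\end{assumption}

It follows that $\Theta_t=R_t^p+\B^\T P_{t+1}\B$. In particular, $R_t^p$ is symmetric.

\begin{assumption}\label{as:bounds}
There are positive constants $\lq,\bar q,\lr,\bar r$ such that, for all $i$ and $t$,
\[
\lq I\preceq Q_t^i\preceq\bar qI,\qquad 0\preceq R_t^i\preceq\bar rI,\qquad \lr I\preceq R_t^p\preceq\bar rI .
\]
\end{assumption}

\begin{assumption}\label{as:stab}
The pair $(A,\B)$ is stabilisable.
\end{assumption}

For $N=2$ these follow from Assumptions 1--4 of \cite{CMS}, with the positivity of $R_t^p$ taken uniformly in $t$ as in \cite[Corollary 1]{CMS}. We do not need $A$ to be invertible, nor Assumptions 5 and 6 of that paper.

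Let $\kappa>0$ be any number such that
\begin{equation}\label{eq:kappa}
S_t\preceq\kappa R_t^p\quad\text{for all }t,
\end{equation}
and let $\Delta:=\max_t\|S_t-R_t^p\|$. The ratio $\kappa$ compares what the controls cost on average with what the players take into account when choosing them. Let $\rho_u<1$ be the largest modulus of an uncontrollable eigenvalue of $(A,\B)$, with $\rho_u=0$ if there is none. Put
\[
\kappa^\star:=\frac{2}{1-\sqrt{1-\rho_u^2}}\in(2,\infty].
\]

For stage data $(Q,S,R)$ and $P\succ0$, define
\begin{equation}\label{eq:F}
\begin{aligned}
\cK(P)&:=-(R+\B^\T P\B)^{-1}\B^\T PA,\\
\cF(P)&:=Q+\cK(P)^\T S\,\cK(P)+(A+\B\cK(P))^\T P(A+\B\cK(P)).
\end{aligned}
\end{equation}
We write $\cK_t,\cF_t$ when the data are $(Q_t,S_t,R_t^p)$.

\begin{lemma}\label{lem:reduce}
Under Assumptions \ref{as:pot} and \ref{as:bounds}, the unique feedback Nash equilibrium is $\bu_t=K_tx_t$. Moreover $P_T=Q_T$, $K_t=\cK_t(P_{t+1})$, $P_t=\cF_t(P_{t+1})$, and $J^*=\bar x_1^\T(P_1-Q_1)\bar x_1$.
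\end{lemma}
\begin{proof}
Use backward induction, as in \cite[Corollary 6.1 and Remark 6.5]{BO}. At stage $t$, the cost-to-go of player $i$ is strictly convex in $u_t^i$ because $[\Theta_t]_{ii}\succ0$. The joint first-order conditions have the unique solution $K_tx_t$, and \eqref{eq:P} gives the resulting costs. Substitute $\B^\T P_{t+1}^i=\B^\T P_{t+1}$ in \eqref{eq:K}, and average \eqref{eq:P} over $i$.
\end{proof}

\begin{remark}\label{rem:sym}
If each player pays only for its own control, then $S_t=R_t^p/N$ and we may take $\kappa=1/N$. If the players have identical costs, we may take $\kappa=1$, and $\Delta=0$.

Assumption \ref{as:pot} holds in the following symmetric games, however their weights vary in time. All $B^i$ are equal, all $Q_t^i$ are equal, and $R_t^i$ is block diagonal with $i$-th block $R_t\succ0$ and all other blocks $R_t'\succeq0$. Indeed, if the $P^i_{t+1}$ coincide, then all players use the same gain and pay the same cost, so the $P_t^i$ coincide. For two players, $\kappa=2$ is admissible exactly when $R_t'\preceq3R_t$.
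\end{remark}

\section{APPROACH AND PoU ANALYSIS}\label{sec:main}

\subsection{Algorithm}

\paragraph{Prediction}
At time $t$, replace the unknown weights by the last known ones. That is, let $\cK_{\tau|t},\cF_{\tau|t}$ be the maps \eqref{eq:F} with data
\[
\big(Q_{\min\{\tau,t+W+1\}},\ S_{\min\{\tau,t+W\}},\ R^p_{\min\{\tau,t+W\}}\big).
\]
Starting from $P_{T|t}=Q_{\min\{T,t+W+1\}}$ and $x_{1|t}=\bar x_1$, compute
\[
P_{\tau|t}=\cF_{\tau|t}(P_{\tau+1|t}),\quad K_{\tau|t}=\cK_{\tau|t}(P_{\tau+1|t}),\quad \bu_{\tau|t}=K_{\tau|t}x_{\tau|t},\quad x_{\tau+1|t}=Ax_{\tau|t}+\B\bu_{\tau|t}.
\]
The prediction is exact when $t+W\ge T-1$. In particular $P_{\tau|T-1}=P_\tau$.

\paragraph{Tracking}
Fix $\bar K$ with $\rho(A+\B\bar K)<1$, and apply
\begin{equation}\label{eq:policy}
\bu_t=\bu_{t|t}+\bar K(x_t-x_{t|t}).
\end{equation}

Suppose that the games with repeated weights satisfy Assumption \ref{as:pot}, which is how Assumption 6 of \cite{CMS} is verified and used there. By Lemma \ref{lem:reduce}, \eqref{eq:policy} is then exactly the policy of \cite{CMS}. Our recursion is also defined when they do not.

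\subsection{PoU Analysis}

Let $\bar p$ be any number with $P_{\tau|t}\preceq\bar pI$ for all $\tau$ and $t$, and define
\begin{equation}\label{eq:gamma}
\gamma:=\max\{1,\kappa-1\}^2\,(1-\lq/\bar p),\qquad \omega:=\min\{1,\gamma^W\}.
\end{equation}
This $\gamma$ plays the role of the rate in \eqref{eq:old}, but it is defined differently.

\begin{theorem}[PoU Bounds]\label{thm:main}
Let Assumptions \ref{as:pot}--\ref{as:stab} hold, and apply policy \eqref{eq:policy} with any $T\ge2$ and $W\ge0$.
\begin{enumerate}[i)]
\item There are constants $C_1,C_2,C_3$, depending only on $A,\B,\bar K,\lq,\lr,\bar r,\bar p$, such that
\begin{align}
|\PoU_T|&\le(C_1\omega^2+C_2\Delta\,\omega)\|\bar x_1\|^2,\label{eq:main}\\
\sum_{t=1}^{T-1}\big(\|x_{t+1}-x_{t+1}^*\|^2+\|\bu_t-\bu_t^*\|^2\big)&\le C_3\,\omega^2\|\bar x_1\|^2.\label{eq:track}
\end{align}
\item If $\kappa\le\kappa^\star$, then $\bar p$ can be chosen to depend only on $A,\B,\kappa,\lq,\bar q,\lr,\bar r$. The constants and $\gamma$ are then independent of $T$ and $W$.
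\item If $\kappa\le2$, then for this choice of $\bar p$ we have $\gamma<1$ and
\[
|\PoU_T|\le(C_1\gamma^{2W}+C_2\Delta\gamma^W)\|\bar x_1\|^2 .
\]
\end{enumerate}
\end{theorem}

Part iii) is \eqref{eq:old} without the residual. The difference between the players' weights appears as the coefficient of the first-order term. When $\Delta=0$ we recover the known single-player form $C\gamma^{2W}$ \cite{CMSS}. Part i) also removes the residual for $\kappa>2$ whenever $\gamma<1$. The next theorem shows that no better thresholds can be stated in terms of $\kappa$ and $\rho_u$.

\begin{theorem}[Sharpness of the Thresholds]\label{thm:sharp}
Fix $\kappa>2$ and $\rho_u\in[0,1)$. There exist a two-player system with this $\rho_u$, constant control weights with $S_t=\kappa R_t^p$, a unit vector $\bar x_1$, a finite set $\mathcal Q$ of positive definite matrices, and constants $c>0$ and $\zeta\ge1$, with
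\[
\zeta>1\quad\text{if }\kappa>\kappa^\star,
\]
for which the following holds. For every $W$, every stabilising $\bar K$ and all sufficiently large $T$, there are games $\cG^0,\cG^1$ with state weights in $\mathcal Q$, differing only in $Q_T$, such that:
\begin{enumerate}[i)]
\item policy \eqref{eq:policy} has $\PoU_T(\cG^1)\le-c\zeta^T$;
\item every online policy has $\|\bu_1-\bu_1^*\|^2\ge c\zeta^T$ in at least one of the two games;
\item every online policy has $|\PoU_T(\cG^0)|+|\PoU_T(\cG^1)|+L\ge c\zeta^T$, where $L$ is the average cost that it incurs during the last $W+1$ stages of $\cG^1$;
\item if $\kappa\le\kappa^\star$, then policy \eqref{eq:policy} has $\PoU_T(\cG^2)\ge c$ in a third game $\cG^2$ with state weights in $\mathcal Q$.
\end{enumerate}
All these games satisfy Assumptions \ref{as:pot}--\ref{as:stab}, as well as Assumptions 1--6 of \cite{CMS}.
\end{theorem}

\begin{remark}
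Parts ii) and iii) involve $\bu_1$ and $L$ because the PoU is signed, and a policy can make it small without following the equilibrium. For example, apply Theorem \ref{thm:main} to the game in which every player has the weights $(Q_t,S_t)$. This is allowed because
$\lr^2\|\bu\|^2\le\|R_t^p\bu\|^2\le\sum_i\|R_t^i\bu\|^2\le N\bar r\,\bu^\T S_t\bu$.
The equilibrium of that game minimises the average cost. Hence the resulting cooperative policy has an exponentially small \emph{upper} bound on its PoU for every $\kappa$. It ignores the players' incentives, and its PoU may be very negative.
\end{remark}

In the regime $\kappa\le2$, the term $\gamma^W$ cannot be replaced by $\gamma^{2W}$, or by any faster geometric term.

\begin{theorem}[Sharpness of the Rate]\label{thm:rate}
Let $0<\gamma'<\gamma<1$. There exist a scalar two-player system with $\kappa=2$ and $\bar x_1=1$, and positive constants $\lq,\bar p,c$ with $1-\lq/\bar p=\gamma$, for which the following holds. For all sufficiently large $W$ and $T=W+3$, there are two games satisfying Assumptions \ref{as:pot}--\ref{as:stab}, with these $\lq$ and $\bar p$, such that:
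\begin{enumerate}[i)]
\item policy \eqref{eq:policy} with $\bar K=0$ has $\PoU_T\ge c(\gamma')^W$ in one of them;
\item every online policy has $\|\bu_1-\bu_1^*\|\ge c(\gamma')^W$ in at least one of them.
\end{enumerate}
\end{theorem}

Policy \eqref{eq:policy} answers a deviation with the arbitrary gain $\bar K$, so players may have an incentive to deviate from it. Using the predicted gain instead makes that incentive small.

\begin{theorem}[Approximate Equilibrium]\label{thm:nash}
Let Assumptions \ref{as:pot}--\ref{as:stab} hold and suppose that $\gamma<1$, as is the case when $\kappa\le2$. There are $W_0$ and $C$, depending only on $A,\B,N,\lq,\lr,\bar r,\bar p,\gamma$, such that for $W\ge W_0$ the policy $\bu_t=K_{t|t}x_t$ has the following properties.
\begin{enumerate}[i)]
\item $|\PoU_T|\le C(\gamma^{2W}+\Delta\gamma^W)\|\bar x_1\|^2$.
\item From any time $s$ and state $x$, no player can lower its remaining cost by more than $C\gamma^{2W}\|x\|^2$ through a unilateral deviation, even with knowledge of all future weights.
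\end{enumerate}
\end{theorem}

\section{EXAMPLES}\label{sec:ex}

Both examples are worked out exactly.

\subsection{The Community Battery}

The example of \cite[Section IV]{CMS} has $A=\diag(1.6,0.9)$, $B^i=(-b_i,0)^\T$, a common state weight, $R_t^1=\diag(r_{1,t},0)$ and $R_t^2=\diag(0,r_{2,t})$, where $b_1^2/r_{1,t}=b_2^2/r_{2,t}$. If $P^1_{t+1}=P^2_{t+1}$, the equilibrium controls are $u_t^i=b_i\ell/r_{i,t}$ for a common linear function $\ell$ of the state. Both players then pay the same control cost, so $P_t^1=P_t^2$ and Assumption \ref{as:pot} holds.

The state weights used there have bounded entries, a $(1,1)$ entry of at least $10$, and a zero $(2,2)$ entry. Adding a large constant to the last entry makes them uniformly positive definite. This changes neither the gains nor the PoU, because the second state is uncontrolled. Since $\kappa=1/2$, Theorem \ref{thm:main} shows that the PoU tends to zero exponentially in $W$, uniformly in $T$, although $R_t^1\ne R_t^2$.

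\subsection{A Symmetric Family}

For $\kappa\ge2$ and $a,\rho_u\in(0,1)$, take two players with a common state weight and
\begin{equation}\label{eq:family}
A=\diag(a,\rho_u),\quad B^1=B^2=(1,0)^\T,\quad R^1=2\diag(1,2\kappa-1),\quad R^2=2\diag(2\kappa-1,1).
\end{equation}
Then $R^p=2I$ and $S=\kappa R^p$. Deleting the second state gives the \emph{scalar version}, for which $\rho_u=0$.

By Remark \ref{rem:sym}, any positive definite state weights give $P_t^1=P_t^2$. So, for state weights from a fixed finite set, our assumptions and Assumptions 1--4 and 6 of \cite{CMS} hold. Assumption 5 of \cite{CMS} asks that $\lambda_{\min}(Q_t)$ exceed $|\lambda_{\max}(R^p-R^1)|\,\sigma^+_{\max}(A)/\sigma^+_{\min}(\B)$, where $\sigma^+$ refers to nonzero singular values. It holds because $\lambda_{\max}(R^p-R^1)=0$. Even with $\|R^p-R^1\|$ in place of this eigenvalue, it would hold after the change of units $(\B,R^i)\mapsto(b\B,b^2R^i)$ with $b$ small.

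Write $x_t=(y_t,z_t)$, $v_t=u_t^1+u_t^2$, $P_t=\left[\begin{smallmatrix}p_t&m_t\\m_t&n_t\end{smallmatrix}\right]$, and
\[
\nu(p):=\frac{1+\kappa p}{(1+p)^2},\qquad \varphi(p):=p\,\nu(p).
\]
The players use equal controls, which cost each of them $\kappa v_t^2$. Lemma \ref{lem:reduce} gives
\begin{equation}\label{eq:scalar}
\begin{aligned}
p_t&=[Q_t]_{11}+a^2\varphi(p_{t+1}),\qquad\qquad m_t=[Q_t]_{12}+a\rho_u\nu(p_{t+1})m_{t+1},\\
n_t&=[Q_t]_{22}+\rho_u^2n_{t+1}+\rho_u^2m_{t+1}^2\frac{\nu(p_{t+1})-1}{p_{t+1}},\\
v_t^*&=-\frac{ap_{t+1}y_t^*+\rho_um_{t+1}z_t}{1+p_{t+1}},\qquad y_{t+1}^*=\frac{ay_t^*-\rho_um_{t+1}z_t}{1+p_{t+1}} .
\end{aligned}
\end{equation}
The predictions obey the same equations with the repeated weights. Differentiation gives
\[
\varphi'(p)=\frac{1+(2\kappa-1)p}{(1+p)^3}>0,\qquad \nu'(p)=\frac{\kappa-2-\kappa p}{(1+p)^3}.
\]
So $\nu$ increases from $\nu(0)=1$ up to the point $p_0$ below, and decreases afterwards:
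\begin{equation}\label{eq:mu}
p_0:=\frac{\kappa-2}{\kappa}<1,\qquad \mu:=\nu(p_0)=\frac{\kappa^2}{4(\kappa-1)} .
\end{equation}

Now take $\kappa=13$, $a=0.4$, $\rho_u=0.9$ and $\bar x_1=(0,1)$. Let $Q_t=I$, except that $Q_{W+2}=\left[\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right]$. Since $1+a^2\varphi(2)=1.96$, all true and predicted values of $p_t$ lie in $[1,2]$. On this interval $a\rho_u\nu\ge0.36\,\nu(2)=1.08$.

At time $1$ the policy repeats $Q_{W+2}$ up to the horizon. Hence $m_{2|1}\ge\frac12(1.08)^{T-2}$ and $|v_1|\ge0.15\,(1.08)^{T-2}$. In the true game $m_t=0$ for $t>W+2$, so \eqref{eq:scalar} bounds $J^*$ by a constant $C_W$ independent of $T$. Keeping only the first control cost of the policy, we obtain
\[
\PoU_T\ge0.29\,(1.08)^{2T-4}-C_W\qquad(T\ge W+2).
\]

\begin{remark}
The upper bound in \eqref{eq:old} therefore cannot hold with horizon-independent constants under Assumptions 1--6 of \cite{CMS}; Theorem \ref{thm:sharp} shows the same for the lower bound. The uniform bound on the Riccati iterates in \cite{CMS} relies on \cite[Lemma 6]{CMS}, which asserts $\|(R+F^\T PF)^{-1}F^\T P\|\le1/\sigma^+_{\min}(F)$. For $F=(1,0)^\T$, $R=1$ and $P=\left[\begin{smallmatrix}1&s\\s&1+s^2\end{smallmatrix}\right]$, the matrix on the left is $(1,s)/2$, which is unbounded in $s$. Our proofs do not use that lemma.
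\end{remark}

\section{CONCLUSION AND FUTURE WORK}\label{sec:conc}

For the potential games considered here, the worst-case PoU of the predict-and-track policy has three regimes. It vanishes exponentially with the preview when $\kappa\le2$. It is bounded but need not vanish when $2<\kappa\le\kappa^\star$. Its magnitude can grow exponentially with the horizon when $\kappa>\kappa^\star$. Individual games above a threshold may behave better than the worst case. Finding the exact rate for a given system, and treating games without the potential structure, remain open here.

\section*{APPENDIX}
\setcounter{subsection}{0}

Replacing $\kappa$ by $\max\{\kappa,2\}$ preserves \eqref{eq:kappa}, the value of $\gamma$, and whether $\kappa\le\kappa^\star$. We therefore assume $\kappa\ge2$. With $\mu$ as in \eqref{eq:mu}, solving a quadratic inequality gives
\begin{equation}\label{eq:equiv}
\kappa\le\kappa^\star\iff\mu\rho_u^2\le1 .
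\end{equation}
Call $(Q,S,R)$ \emph{admissible} if $\lq I\preceq Q\preceq\bar qI$, $\lr I\preceq R\preceq\bar rI$ and $0\preceq S\preceq\kappa R$. All true and predicted stage data are admissible. The letter $C$ denotes a constant that may change from line to line and depends only on the quantities allowed in the statement being proved.

\subsection{Auxiliary Lemmas}

For admissible data put $G:=\B R^{-1}\B^\T$ and $H:=\B R^{-1}SR^{-1}\B^\T$, so that $0\preceq H\preceq\kappa G$.

\begin{lemma}[Factorisation]\label{lem:factor}
Let $P\succ0$ and $X=P^{-1}$. Then $\cF(P)-Q=A^\T\Psi(X)^{-1}A$, where
\begin{equation}\label{eq:Psi}
\Psi(X):=(X+G)(X+H)^{-1}(X+G)=X+(2G-H)+(G-H)(X+H)^{-1}(G-H).
\end{equation}
This identity does not require $A$ to be square. Furthermore,
\begin{equation}\label{eq:Psilow}
\Psi(X)\succeq(X+G)/\kappa\qquad\text{and}\qquad\Psi(X)\succeq X/\mu .
\end{equation}
\end{lemma}
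\begin{proof}
Let $K=\cK(P)$ and $Y=P(A+\B K)$. The definition of $K$ gives $K=-R^{-1}\B^\T Y$. Hence $XY=A-GY$, that is, $Y=(X+G)^{-1}A$. Therefore $\cF(P)-Q=Y^\T(H+X)Y=A^\T\Psi(X)^{-1}A$. The second form in \eqref{eq:Psi} follows by writing $X+G=(X+H)+(G-H)$ and expanding.

For symmetric $U$, $Z\succ0$ and $s\in\mathbb R$, expanding $(U-sZ)Z^{-1}(U-sZ)\succeq0$ gives $UZ^{-1}U\succeq2sU-s^2Z$. Taking $U=X+G$ and $Z=X+H\preceq X+\kappa G$ yields
\[
\Psi(X)\succeq(2s-s^2)X+(2s-\kappa s^2)G .
\]
The choices $s=1/\kappa$ and $s=2/\kappa$ give \eqref{eq:Psilow}.
\end{proof}

For $P,P'\succ0$, let $d(P,P')$ be the least $\epsilon\ge0$ with $P\preceq(1+\epsilon)P'$ and $P'\preceq(1+\epsilon)P$. Thus $\log(1+d)$ is Thompson's metric, and $d$ is unchanged when both arguments are inverted. If $P$ and $P'$ lie between $\lq I$ and $\bar pI$, then
\begin{equation}\label{eq:d}
d(P,P')\le\bar p/\lq\qquad\text{and}\qquad\|P-P'\|\le\bar p\,d(P,P').
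\end{equation}
Put $\eta:=(1-\lq/\bar p)^{1/2}$, so that $\gamma=(\kappa-1)^2\eta^2$. The last step of the next proof, in which adding $Q$ produces the factor $\eta^2$, is the standard one for the Riccati map \cite{LL,KTR}.

\begin{lemma}[Contraction]\label{lem:contract}
For admissible data, if $\cF(P)\preceq\bar pI$ and $\cF(P')\preceq\bar pI$, then $d(\cF(P),\cF(P'))\le\gamma\,d(P,P')$.
\end{lemma}
\begin{proof}
Let $\epsilon=d(P,P')$, $X=P^{-1}$ and $X'=(P')^{-1}$. By \eqref{eq:Psi},
\[
\Psi(X)+(\kappa-2)G=X+(\kappa G-H)+(G-H)(X+H)^{-1}(G-H).
\]
Each of the three terms on the right is at most $1+\epsilon$ times the corresponding term for $X'$. For the second term this holds because $\kappa G-H\succeq0$. For the third it holds because $X'+H\preceq(1+\epsilon)(X+H)$. Using $G\preceq\kappa\Psi(X')$ from \eqref{eq:Psilow}, we get
\[
\Psi(X)\preceq\Psi(X')+\epsilon\big(\Psi(X')+(\kappa-2)G\big)\preceq\big(1+(\kappa-1)^2\epsilon\big)\Psi(X').
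\]
The same holds with $X$ and $X'$ exchanged. Inverting and applying Lemma \ref{lem:factor} gives
\[
\cF(P)\preceq\cF(P')+(\kappa-1)^2\epsilon\,(\cF(P')-Q).
\]
Finally, $Q\succeq(\lq/\bar p)\cF(P')$, so $\cF(P')-Q\preceq\eta^2\cF(P')$. Hence $\cF(P)\preceq(1+\gamma\epsilon)\cF(P')$, and the other inequality follows by symmetry.
\end{proof}

\begin{lemma}[Uniform Bound]\label{lem:bound}
Let Assumption \ref{as:stab} hold and let $\kappa\le\kappa^\star$. Start from a matrix between $\lq I$ and $\bar qI$, and apply any finite sequence of maps $\cF$ with admissible data. The result is at most $\bar pI$, where $\bar p$ depends only on $A,\B,\kappa,\lq,\bar q,\lr,\bar r$.
\end{lemma}
\begin{proof}
\emph{Controllable case.} By Lemma \ref{lem:factor},
\[
\cF(P)\preceq\mathcal R(P):=\bar qI+\kappa A^\T(P^{-1}+\B\B^\T/\bar r)^{-1}A .
\]
The map $\mathcal R$ is the monotone Riccati map of the controllable pair $(\sqrt\kappa A,\B)$ with weights $(\bar qI,\bar rI)$. So the $k$-th iterate is at most $\mathcal R^k(\bar qI)$. This is the optimal cost matrix of a $k$-stage regulator problem. It is bounded, uniformly in $k$, by the infinite-horizon cost matrix of any feedback that stabilises that pair.

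\emph{General case.} Choose orthonormal coordinates in which
\[
A=\begin{bmatrix}A_c&A_{cu}\\0&A_u\end{bmatrix},\qquad \B=\begin{bmatrix}B_c\\0\end{bmatrix},\qquad P=\begin{bmatrix}P_c&M\\M^\T&P_u\end{bmatrix},
\]
with $(A_c,B_c)$ controllable and $\rho(A_u)=\rho_u$. Partition $Q$ in the same way. Let $E=[I,\ P_c^{-1}M]$ and $\tilde A=EA=[A_c,\ A_{cu}+P_c^{-1}MA_u]$. Then
\[
P=E^\T P_cE+\diag(0,P_u-M^\T P_c^{-1}M),\qquad \cK(P)=-(R+B_c^\T P_cB_c)^{-1}B_c^\T P_c\tilde A .
\]
Apply Lemma \ref{lem:factor} to $(\tilde A,B_c,P_c)$, and call the resulting matrix \eqref{eq:Psi} $\Psi_c$. The lower block row of $A+\B\cK(P)$ is $[0,\ A_u]$, so
\begin{equation}\label{eq:block}
\cF(P)=Q+\tilde A^\T\Psi_c^{-1}\tilde A+\diag\big(0,A_u^\T(P_u-M^\T P_c^{-1}M)A_u\big).
\end{equation}
Mark the blocks of $\cF(P)$ by a superscript $+$. We bound them in turn.

First, $P_c^+=Q_c+A_c^\T\Psi_c^{-1}A_c$ is the recursion of the controllable pair $(A_c,B_c)$. So $\lq I\preceq P_c\preceq\bar p_cI$ along the whole sequence, for a constant $\bar p_c$. Put $\eta_c=(1-\lq/\bar p_c)^{1/2}<1$. We have $A_c^\T\Psi_c^{-1}A_c\preceq\eta_c^2P_c^+$, and \eqref{eq:Psilow} gives $\Psi_c^{-1}\preceq\mu P_c$.

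Second, $M^+=Q_{cu}+A_c^\T\Psi_c^{-1}A_{cu}+A_c^\T\Psi_c^{-1}P_c^{-1}MA_u$. In terms of $\hat M=P_c^{-1/2}M$ this reads $\hat M^+=\Lambda\hat MA_u+D$, where $\|D\|\le C$ and
\[
\Lambda=\big((P_c^+)^{-1/2}A_c^\T\Psi_c^{-1/2}\big)\big(\Psi_c^{-1/2}P_c^{-1/2}\big),\qquad\|\Lambda\|\le\eta_c\sqrt\mu .
\]
Unrolling gives $\|\hat M\|\le C\sum_{k\ge0}(\eta_c\sqrt\mu)^k\|A_u^k\|$. The series converges because $\eta_c\sqrt\mu\,\rho_u\le\eta_c<1$ by \eqref{eq:equiv}. So $M$ and $\tilde A$ are uniformly bounded.

Third, \eqref{eq:block} now gives $P_u^+\preceq CI+A_u^\T P_uA_u$. Since $\rho_u<1$, the block $P_u$ is uniformly bounded as well. If $\B=0$, only this last step is needed.
\end{proof}

\begin{lemma}[Predicted Gains]\label{lem:gain}
Under Assumptions \ref{as:pot} and \ref{as:bounds}, with constants as in Theorem \ref{thm:main} i):
\begin{enumerate}[i)]
\item $\|K_{\tau|t}\|\le C$, and $\|(A+\B K_{\tau+k-1|t})\cdots(A+\B K_{\tau|t})\|\le C\eta^k$ whenever $\tau+k\le T$;
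\item $\|K_{\tau|t}-K_\tau\|\le C\omega$ for $\tau\le t$.
\end{enumerate}
\end{lemma}
\begin{proof}
From \eqref{eq:F} we have $\|K_{\tau|t}\|\le\bar p\|A\|\|\B\|/\lr$ and
\begin{equation}\label{eq:lyap}
(A+\B K_{\tau|t})^\T P_{\tau+1|t}(A+\B K_{\tau|t})\preceq P_{\tau|t}-\lq I\preceq\eta^2P_{\tau|t}.
\end{equation}
Iterating \eqref{eq:lyap} bounds the product by $(\bar p/\lq)^{1/2}\eta^k$. This proves i).

For ii), assume $t+W<T-1$, since otherwise the prediction is exact. We have $\cF_{s|t}=\cF_s$ for $s\le t+W$. Apply Lemma \ref{lem:contract} for $s=t+W,\dots,\tau+1$, and use \eqref{eq:d}. Because $\tau\le t$, this gives
\[
d(P_{\tau+1|t},P_{\tau+1})\le\min\{1,\gamma^{t+W-\tau}\}\,\bar p/\lq\le\omega\,\bar p/\lq .
\]
Subtracting the equations that define $\cK(P)$ and $\cK(P')$ gives
\[
\cK(P)-\cK(P')=-(R+\B^\T P\B)^{-1}\B^\T(P-P')(A+\B\cK(P')).
\]
Since $\cK_{\tau|t}=\cK_\tau$, the claim follows from \eqref{eq:d} and i).
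\end{proof}

The next identity is standard; compare the Cost Difference Lemma of \cite{CMS}.

\begin{lemma}[Cost Difference]\label{lem:cost}
Take symmetric weights $\tilde Q_t,\tilde R_t$ and gains $\tilde K_t$. Define $V_T=\tilde Q_T$ and $V_t=\tilde Q_t+\tilde K_t^\T\tilde R_t\tilde K_t+(A+\B\tilde K_t)^\T V_{t+1}(A+\B\tilde K_t)$. Along any trajectory of \eqref{eq:sys} from time $s$, with $e_t=\bu_t-\tilde K_tx_t$,
\begin{multline*}
\sum_{t=s}^{T-1}\big(x_{t+1}^\T\tilde Q_{t+1}x_{t+1}+\bu_t^\T\tilde R_t\bu_t\big)-x_s^\T(V_s-\tilde Q_s)x_s\\
=\sum_{t=s}^{T-1}\Big(e_t^\T(\tilde R_t+\B^\T V_{t+1}\B)e_t+2e_t^\T\big(\tilde R_t\tilde K_t+\B^\T V_{t+1}(A+\B\tilde K_t)\big)x_t\Big).
\end{multline*}
\end{lemma}
\begin{proof}
Substituting $\bu_t=\tilde K_tx_t+e_t$ shows that the $t$-th summand on the right equals $\bu_t^\T\tilde R_t\bu_t+x_{t+1}^\T V_{t+1}x_{t+1}-x_t^\T(V_t-\tilde Q_t)x_t$. Summing over $t$ gives the left side.
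\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By homogeneity we may take $\|\bar x_1\|=1$. Fix $\theta$ with $\max\{\eta,\rho(A+\B\bar K)\}<\theta<1$. Lemma \ref{lem:gain} i) with $t=T-1$ gives $\|x_\tau^*\|\le C\theta^\tau$. The prediction error vanishes at $\tau=1$ and satisfies
\[
x_{\tau+1|t}-x_{\tau+1}^*=(A+\B K_{\tau|t})(x_{\tau|t}-x_\tau^*)+\B(K_{\tau|t}-K_\tau)x_\tau^* .
\]
Unrolling up to time $t$ and using Lemma \ref{lem:gain} gives $\|x_{t|t}-x_t^*\|\le C\omega t\theta^t$. The same bound holds for
$\bu_{t|t}-\bu_t^*=K_{t|t}(x_{t|t}-x_t^*)+(K_{t|t}-K_t)x_t^*$.
Hence $w_t:=\bu_{t|t}-\bu_t^*-\bar K(x_{t|t}-x_t^*)$ satisfies $\|w_t\|\le C\omega t\theta^t$.

Policy \eqref{eq:policy} gives
\[
\bu_t-\bu_t^*=\bar K(x_t-x_t^*)+w_t,\qquad x_{t+1}-x_{t+1}^*=(A+\B\bar K)(x_t-x_t^*)+\B w_t .
\]
Since $\|(A+\B\bar K)^k\|\le C\theta^k$, both $\|x_t-x_t^*\|$ and $\|\bu_t-\bu_t^*\|$ are at most $C\omega t^2\theta^t$. Squaring and summing proves \eqref{eq:track}.

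Apply Lemma \ref{lem:cost} with the weights $(Q_t,S_t)$ and the gains $K_t$, so that $V_t=P_t$. By Lemma \ref{lem:reduce}, $\B^\T P_{t+1}(A+\B K_t)=-R_t^pK_t$. With $e_t=\bu_t-K_tx_t$, every policy therefore satisfies
\begin{equation}\label{eq:pou}
\PoU_T=\sum_{t=1}^{T-1}\Big(e_t^\T(S_t+\B^\T P_{t+1}\B)e_t+2e_t^\T(S_t-R_t^p)K_tx_t\Big).
\end{equation}
For policy \eqref{eq:policy}, $e_t=(\bu_t-\bu_t^*)-K_t(x_t-x_t^*)$. So $\|e_t\|\le C\omega t^2\theta^t$, and also $\|x_t\|\le Ct^2\theta^t$. Inserting these bounds in \eqref{eq:pou} proves \eqref{eq:main}.

Part ii) is Lemma \ref{lem:bound}. For part iii), $\kappa\le2$ implies $\kappa\le\kappa^\star$ and $\gamma=1-\lq/\bar p<1$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

We use the family \eqref{eq:family}, in its scalar version if $\rho_u=0$. Its assumptions were checked in Section \ref{sec:ex}. In both cases below, $\cG^0$ has a constant state weight, and $\cG^1$ differs from it only in $Q_T$. Superscripts $0$ and $1$ distinguish their equilibria. We shall construct the games so that, for some $c'>0$ independent of $W$ and $T$, and all large $T$,
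\begin{gather}
J^{*1}-J^{*0}\ge c'\zeta^T,\qquad|v_1^{*1}-v_1^{*0}|^2\ge c'\zeta^T,\label{eq:gap}\\
\max_{j\in\{0,1\}}\ \max_{t\ge T-W-1}\ \max\{\|x_t^{*j}\|^2,\|\bu_t^{*j}\|^2\}=o(\zeta^T)\quad\text{as }T\to\infty\text{ with $W$ fixed}.\label{eq:tail}
\end{gather}

\emph{These properties imply i)--iii).} The information $\mathcal H_t$ is the same in both games for $t\le T-W-2$. Any online policy thus applies the same controls, and pays the same costs, in those stages. In particular $\bu_1$ is the same in both games, and \eqref{eq:gap} gives ii). Since stage costs are nonnegative, we also get
\begin{equation}\label{eq:any}
\PoU_T(\cG^0)-\PoU_T(\cG^1)+L\ge J^{*1}-J^{*0},
\end{equation}
which gives iii).

Now consider policy \eqref{eq:policy}. In $\cG^0$ all its predictions are exact, so $\PoU_T(\cG^0)=0$. In $\cG^1$ it reaches the state $x^{*0}_{T-W-1}$, and then tracks the equilibrium of $\cG^1$ with the fixed gain $\bar K$ for $W+1$ stages. Hence $L$ is at most a constant independent of $T$ times the left side of \eqref{eq:tail}. So $L=o(\zeta^T)$, and \eqref{eq:any} gives i).

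\emph{Case $2<\kappa\le\kappa^\star$.} Take $\zeta=1$, $\bar x_1=(1,0)$ and diagonal state weights with second entry $1$. Then $z_t=0$ and $m_t=0$, so we identify each state weight with its first entry. Choose $\epsilon\in(0,p_0^2/12]$ with $\nu(3\epsilon)\le6/5$, and note that $3\epsilon<p_0$. Set
\[
a^2=\frac1{\nu(3\epsilon)}\in[\tfrac56,1),\qquad q=\epsilon\big(1-a^2\nu(2\epsilon)\big)\in(0,\epsilon),\qquad f_s(p)=s+a^2\varphi(p).
\]
The maps $f_s$ are increasing, and $\nu$ is increasing on $[0,p_0]$. This gives three facts.
\begin{enumerate}[(a)]
\item $f_q$ maps each of $(0,\epsilon]$ and $(0,2\epsilon]$ into itself, and $f_\epsilon(\epsilon)\le2\epsilon$.
\item $a^2\varphi(p)\ge p_0$ for $p\ge p_0$. So every $f_s$ with $s>0$ maps $[p_0,\infty)$ into itself.
\item $f_\epsilon(p)\ge p+\epsilon/2$ on $(0,p_0]$. Indeed, $a^2\varphi(p)\ge5p/6\ge p-\epsilon/2$ for $p\le3\epsilon$, and $a^2\varphi(p)\ge p$ for $3\epsilon\le p\le p_0$.
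\end{enumerate}
Let $\cG^0$ have $Q_t=q$ throughout, and let $\cG^1$ have $Q_T=p_0$. By (a) and (b), $p_2^0\le\epsilon$ and $p_2^1\ge p_0$. Since $J^*=a^2\varphi(p_2)$ and $v_1^*=-ap_2/(1+p_2)$, we obtain \eqref{eq:gap}. By \eqref{eq:scalar}, $|y_{t+1}^*|$ and $|v_t^*|$ are at most $a^t$ in both games, which gives \eqref{eq:tail}.

For iv), let $\cG^2$ have $Q_{W+2}=\epsilon$ and $Q_t=q$ otherwise. By (a), $p_2\le2\epsilon$, and so $J^*\le2\epsilon\le p_0^2/6$. The prediction at time $1$ uses the weight $\epsilon$ at all times from $W+2$ on. By (c) and (b), $p_{2|1}\ge p_0$ once $T\ge W+3+2p_0/\epsilon$. The first control of the policy then costs at least $\kappa a^2p_0^2/(1+p_0)^2\ge p_0^2/3$. Hence $\PoU_T(\cG^2)\ge p_0^2/6$.

\emph{Case $\kappa>\kappa^\star$.} Now $\mu\rho_u^2>1$ by \eqref{eq:equiv}, so we can choose $a$ with $1/(\mu\rho_u)<a<1/\sqrt\mu$. Then $a<\rho_u$. Put
\[
\xi=a\rho_u\mu>1,\qquad\zeta=\xi^2,\qquad q=p_0(1-a^2\mu)>0,\qquad\bar x_1=(0,1).
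\]
Let $\cG^0$ have $Q_t=\diag(q,1)$ throughout. Then $m_t=0$, $y_t^{*0}=v_t^{*0}=0$ and $z_t=\rho_u^{t-1}$. Hence $J^{*0}\le1/(1-\rho_u^2)$.

Let $\cG^1$ have $Q_T=\left[\begin{smallmatrix}p_0&p_0\\p_0&1\end{smallmatrix}\right]$, which is positive definite because $0<p_0<1$. By \eqref{eq:scalar}, $p_t=p_0$ and $m_t=p_0\xi^{T-t}$. Therefore
\[
|v_1^{*1}|=\frac{\rho_up_0}{1+p_0}\,\xi^{T-2},\qquad J^{*1}\ge\kappa\,|v_1^{*1}|^2,
\]
and \eqref{eq:gap} holds. Also by \eqref{eq:scalar}, $|y_{t+1}^{*1}|$ and $|v_t^{*1}|$ are at most $a|y_t^{*1}|+\xi^T\rho_u^t$. Induction gives $|y_t^{*1}|\le\xi^T\rho_u^t/(\rho_u-a)$. So the left side of \eqref{eq:tail} is $O(\zeta^T\rho_u^{2T})$ for fixed $W$, as required. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Use the scalar version of \eqref{eq:family} with $\kappa=2$. Then $\varphi(p)\le p$ and $\varphi'(0)=1$. Choose $a$ and $\lambda$ with
\[
\gamma'\le\lambda<a^2<\gamma,\qquad\frac{1-a^2}{1-\lambda}>\frac23 .
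\]
Choose $\bar p>0$ so small that $a^2\varphi'\ge\lambda$ on $[0,\bar p]$. Put $q=(1-a^2)\bar p$ and $\lq=(1-\gamma)\bar p<q$. Let $\cG^0$ have $Q_t=q$ throughout, and let $\cG^1$ differ only in $Q_T=\lq$. Since $q+a^2\bar p=\bar p$, all true and predicted values of $p_t$ lie in $[\lq,\bar p]$.

Consider $\cG^1$. The prediction at time $1$ is the equilibrium of $\cG^0$. As $T=W+3$, both $p_2$ and $p_{2|1}$ arise from $W+1$ applications of $p\mapsto q+a^2\varphi(p)$. Hence, for large $W$,
\[
p_{2|1}-p_2\ge(q-\lq)\lambda^{W+1},\qquad p_2\ge q(1+\lambda+\dots+\lambda^W)\ge\tfrac23\bar p .
\]
The error of policy \eqref{eq:policy} at time $1$ is thus
\[
e:=v_1-v_1^*=-\frac{a(p_{2|1}-p_2)}{(1+p_{2|1})(1+p_2)}\le-\frac{a(q-\lq)}{(1+\bar p)^2}\lambda^{W+1}.
\]
This is also the difference between the values of $v_1^*$ in the two games. They have the same $\mathcal H_1$, so ii) follows.

From time $2$ on the predictions are exact. With $\bar K=0$ we get $\bu_t=\bu_t^*$ and $y_t=y_t^*+a^{t-2}e$ for $t\ge2$. Dropping the nonnegative terms in $e^2$ gives
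\[
\PoU_T\ge2e\Big(2v_1^*+\sum_{t=2}^TQ_ta^{t-2}y_t^*\Big).
\]
By \eqref{eq:scalar}, $v_1^*=-p_2y_2^*$ and $0<y_t^*\le a^{t-2}y_2^*$. So the bracket is at most $(\bar p-2p_2)y_2^*\le-\bar p\,y_2^*/3$. Since $e<0$ and $y_2^*\ge a/(1+\bar p)$, part i) follows. \qed

\subsection{Proof of Theorem \ref{thm:nash}}

Write $\hat K_t=K_{t|t}$ and $\hat A_t=A+\B\hat K_t$. Lemma \ref{lem:gain}, whose constants do not involve $\bar K$, gives $\|\hat K_t-K_t\|\le C\gamma^W$. By \eqref{eq:lyap} for the true game, there is $W_0$ such that $\hat A_t^\T P_{t+1}\hat A_t\preceq P_t-\frac12\lq I$ for all $t$ whenever $W\ge W_0$. Telescoping, the closed-loop trajectory from $x_s=x$ satisfies
\begin{equation}\label{eq:sum}
\sum_{t=s}^{T-1}\|x_t\|^2\le(2\bar p/\lq)\|x\|^2 .
\end{equation}
Substituting $e_t=(\hat K_t-K_t)x_t$ in \eqref{eq:pou} proves i).

Fix a player $i$, and let $\hat P_t^i$ solve \eqref{eq:P} with $\hat K_t$ in place of $K_t$. We have $0\preceq P_t^i\preceq N\bar pI$. Apply Lemma \ref{lem:cost} with the weights $(Q_t^i,R_t^i)$ and the gains $K_t$ to the closed-loop trajectory from $x_s=x$. With \eqref{eq:sum}, this gives $|x^\T(\hat P_s^i-P_s^i)x|\le C\gamma^W\|x\|^2$ for all $s$ and $x$. Hence $\|\hat P_s^i-P_s^i\|\le C\gamma^W$.

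Let $\Gamma_t$ be the $i$-th block row of $R_t^i\hat K_t+\B^\T\hat P^i_{t+1}\hat A_t$. By \eqref{eq:K}, the same block row vanishes when $(\hat K_t,\hat P^i_{t+1})$ is replaced by $(K_t,P^i_{t+1})$. Therefore $\|\Gamma_t\|\le C\gamma^W$.

Suppose that, from $x_s=x$, player $i$ adds arbitrary vectors $w_t$ to its prescribed controls, while the others keep their feedback laws. Apply Lemma \ref{lem:cost} with the gains $\hat K_t$, and note that $[R_t^i]_{ii}=[R_t^p]_{ii}\succeq\lr I$. The change in the cost of player $i$ is at least
\[
\sum_{t=s}^{T-1}\big(\lr\|w_t\|^2+2w_t^\T\Gamma_tx_t\big)\ge-C\gamma^{2W}\sum_{t=s}^{T-1}\|x_t\|^2,
\]
where $x_t$ is now the trajectory under the deviation. If the deviation is profitable, its cost is at most $x^\T\hat P_s^ix\le C\|x\|^2$. Since $Q_t^i\succeq\lq I$, the last sum is then at most $C\|x\|^2$. This proves ii). \qed

\end{document}
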